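# Residual-based error bounds and convergence of the Riccati–Padé method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati–Padé method has been used since 1989 to compute bound states and resonances of the Schrödinger equation from the roots of Hankel determinants. Its convergence, however, has rested on numerical evidence. We prove convergence for every even polynomial potential, along orders separated by explicitly bounded gaps: every eigenvalue is approached exponentially fast by roots of the determinants. For the lowest states of the quartic anharmonic oscillator we prove convergence through all orders and find the exact rate. Both proofs control the error of an approximate solution of a Riccati equation through its residual.

## 1 Introduction

The Riccati–Padé method (RPM) was introduced by Fernández, Ma and Tipping (1989a,b). It expands the logarithmic derivative of the wave function at the origin, forms Hankel determinants from the coefficients, and takes their roots as approximate energies. No boundary condition at infinity is imposed. Even so, the roots reproduce bound states and resonances to very high accuracy (Fernández, 1995; Fernández and Garcia, 2017).

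Such a method needs a convergence theorem. The earlier support for it consists of: i) computations showing exponential convergence (Fernández and Garcia, 2017), ii) heuristic explanations in terms of movable singularities (Abbasbandy and Bervillier, 2011), and iii) proofs that certain roots are upper or lower bounds (Fernández et al., 1989a). The results in iii) do not show that the bounds meet. Apart from states whose logarithmic derivative is rational, we know of no convergence proof, even for the potential $x^4$.

Here we give such a proof for a general even polynomial potential, and obtain the exact rate in a particular case. The starting point comes from Chantada et al. (2024), who bound the error of a neural-network solution of a Riccati equation using only its residual. We apply this idea to a Padé approximant, whose residual has a bounded number of zeros away from the origin. That property goes back to Laguerre (1885); see also Magnus (1984). We also use subharmonic limits in the manner of Eremenko and Sodin (1992).

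## 2 Methodology

We consider

$$-y''+V(x)y=Ey,\tag{1}$$

where $V$ is an even polynomial of degree $2K\ge4$, with complex coefficients and leading term $V_Kx^{2K}$. Fix a parity $s\in\{0,1\}$. Let $\psi=x^s(1+O(x^2))$ and $\phi=x^{1-s}(1+O(x^2))$ be the solutions of parity $s$ and $1-s$. With $[y,\tilde y]=y\tilde y'-y'\tilde y$, we have $[\psi,\phi]=\sigma:=1-2s$.

The rays on which $V_Kx^{2K+2}<0$ divide the plane into Stokes sectors. We call $E_*$ an *eigenvalue* if, at $E=E_*$, the solution $\psi$ decays at infinity inside one of them. This covers bound states and resonances defined by complex rotation.

The function $u=s/x-\psi'/\psi$ satisfies

$$u'-u^2+\frac{2s}{x}u+V-E=0,\qquad u=xg(x^2),\qquad g(z)=\sum_{j\ge0}f_j(E)z^j.\tag{2}$$

For a fixed integer $d\ge0$, the RPM computes the roots of

$$H_D^d(E)=\det\big(f_{d+1+i+j}(E)\big)_{i,j=0}^{D-1},\tag{3}$$

a polynomial of degree exactly $D(D+d+1)$.

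Let $P_N/Q_N$ be the Padé approximant of $g$ of type $[N+d/N]$, and put $v=xP_N(x^2)/Q_N(x^2)$. Its residual $r$ and its error $\eta:=u-v$ obey

$$r:=v'-v^2+\frac{2s}{x}v+V-E,\qquad \eta'+\Big(\frac{2s}{x}-2v\Big)\eta-\eta^2+r=0.\tag{4}$$

Chantada et al. (2024) solve equations of this form by a series in the residual. We use the closed form

$$\frac{d}{dx}\left[\frac{\psi^2\eta}{\sigma-\psi\phi\eta}\right]=-\frac{\sigma\psi^2r}{(\sigma-\psi\phi\eta)^2}.\tag{5}$$

To first order it gives $\eta=-\psi^{-2}\int_0^x r\psi^2$, which corresponds to the first term of their series. In addition,

$$r=-\sigma\,\frac{x^{4N+2d+2}\,\Theta_N(x)}{Q_N(x^2)^2},\qquad \deg\Theta_N\le2J,\qquad J:=\max\{d,\,K-1-d\}.\tag{6}$$

The bound on the degree of the polynomial $\Theta_N$ does not depend on $N$. Equations (5) and (6) are derived in Appendix A.

### 2.1 An exponential bound for the general case

**Theorem 1.** *Let $E_*$ be an eigenvalue of Eq. (1), and let $d\ge0$. There are $c>0$ and $D_0$ such that, for every $D\ge D_0$, at least one of $H_D^d,\dots,H_{D+J}^d$ has a root $E$ with*

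$$|E-E_*|\le e^{-cD}.\tag{7}$$

The proof, in Appendix B, compares $E_*$ with nearby energies. At $E_*$ the Padé remainder is exponentially smaller than on a small circle around $E_*$. A determinant with no root nearby is almost constant there, so it must be abnormally small compared with the remainder on such a circle. Equations (5) and (6) show that this cannot happen for $J+1$ consecutive determinants.

### 2.2 An exact rate for a particular case

Take $V=ax^2+x^4$ with $a\ge0$. Set $b_n=2n+1+2s$ and define

$$p_1=\frac{E}{b_0},\quad q_0=0,\qquad q_n=p_n^2-a-q_{n-1},\qquad p_{n+1}=\frac{b_n}{q_n}-p_n.\tag{8}$$

Let $I_n$ be the set of real $E$ at which $p_1,q_1,\dots,p_n,q_n$ are all positive.

**Theorem 2.** *The set $I_n$ is an open interval, and $q_n$ tends to zero at exactly one endpoint $E_n$. These endpoints satisfy $H_D^0(E_{2D-1})=H_D^1(E_{2D})=0$. If $E_*$ is the lowest bound-state energy of parity $s$, then*

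$$E_1<E_3<\dots<E_*<\dots<E_4<E_2,\qquad \lim_{n\to\infty}|E_n-E_*|^{1/n}=\frac1{5+2\sqrt6}.\tag{9}$$

That $d=0$ and $d=1$ give lower and upper bounds is due to Fernández et al. (1989a). Our contribution is the convergence and its rate. The proof is in Appendix C.

## 3 Results

First take $V=x^4$ and $s=0$, for which $E_*=1.06036\ldots$. Here $H_1^1$ is proportional to $2E^3-3$, and $H_2^0$ to $E^6+162E^3-189$. This gives

$$E_3=1.0502\ldots<E_*<E_2=1.1447\ldots$$

By Theorem 2, each unit increase of $D$ asymptotically adds $2\log_{10}(5+2\sqrt6)\approx1.99$ correct digits.

Theorem 1 needs no positivity. With $d\in\{0,1\}$ it covers the excited states, double wells and resonances of any even quartic potential, with $J=1$. Every even sextic potential also has $J=1$ when $d=1$. The theorem treats all Stokes sectors alike, which explains why one determinant approximates eigenvalues of several boundary problems at once.

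Not every limit of roots is an eigenvalue. For $V=x^4$ and $E=0$, we have $f_j=0$ unless $j\equiv2\pmod3$. Hence $H_D^0(0)=0$ whenever $D\equiv1\pmod3$, although $0$ is not an eigenvalue.

## 4 Conclusions and future work

We proved that the RPM finds every eigenvalue of every even polynomial potential of degree at least four, with exponentially small error. For the lowest quartic states we also obtained the exact rate. The general theorem allows up to $J$ consecutive orders to fail, and its constant $c$ is not explicit. We have not determined whether such failures occur at large orders. Non-polynomial potentials and potentials without parity also remain to be treated.

## Appendix A. Solving for the error

We write $H_D=H_D^d$. Let $Q_N(z)$ be the determinant whose first $N$ rows are $(f_{d+1+i+j})_{j=0}^N$, $0\le i<N$, and whose last row is $(z^{N-j})_{j=0}^N$. Let $P_N$ be the Taylor polynomial of $Q_Ng$ of degree $N+d$. Both are polynomial in $E$, and

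$$Q_N(0)=H_N,\qquad Q_Ng-P_N=H_{N+1}z^{2N+d+1}+O(z^{2N+d+2}).$$

For a solution $y$ of Eq. (1), define

$$T_Ny=A_Ny'+B_Ny,\qquad A_N=xQ_N(x^2),\qquad B_N=x^2P_N(x^2)-sQ_N(x^2).$$

Here $\deg A_N\le2N+1$ and $\deg B_N\le2N+2d+2$. Since $T_N\psi=-x^2\psi\,(Q_Ng-P_N)(x^2)$, there are entire functions $W_N,U_N$ with

$$T_N\psi=-x^{4N+2d+4+s}W_N,\qquad T_N\phi=x^{1-s}U_N,\qquad W_N(0)=H_{N+1}.\tag{10}$$

Put $\mu=4N+2d+3+2s$ and

$$\Theta_N:=\mu W_NU_N+x(W_N'U_N-W_NU_N'),\qquad\text{so that}\qquad \Big(x^\mu\frac{W_N}{U_N}\Big)'=\frac{x^{\mu-1}\Theta_N}{U_N^2}.\tag{11}$$

Computing $[T_N\psi,T_N\phi]$ once from Eq. (10) and once from Eq. (1) gives

$$x^{4N+2d+4}\Theta_N=-\sigma\big(A_NB_N'-A_N'B_N-B_N^2+(V-E)A_N^2\big).$$

Thus $\Theta_N$ is a polynomial of degree at most $2J$. When $Q_N\not\equiv0$, the right side equals $-\sigma A_N^2r$, which proves Eq. (6). Moreover, $T_N\psi=-A_N\psi\eta$ and $T_N\phi=A_N(\sigma/\psi-\phi\eta)$. These turn Eq. (11) into Eq. (5).

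Next, $T_N\psi\,T_{N+1}\phi-T_{N+1}\psi\,T_N\phi=\sigma(B_NA_{N+1}-A_NB_{N+1})$ has degree at most $4N+2d+5$. By Eq. (10) it is divisible by $x^{4N+2d+5}$. Therefore

$$W_NU_{N+1}-x^4W_{N+1}U_N=W_N(0)U_{N+1}(0).\tag{12}$$

Finally, Eq. (2) shows that $f_j$ has degree $j+1$ in $E$, with leading coefficient equal to its value for $V=0$, $E=1$. That value is $2\sum_k\tau_k^{-2j-2}$, where $\tau_k$ are the positive zeros of $\cos x$ (if $s=0$) or $\sin x$ (if $s=1$). By the Cauchy–Binet formula, $H_D$ has degree $D(D+d+1)$, and its leading coefficient is at least

$$2^D\prod_{k\le D}\tau_k^{-2d-4}\prod_{k<l\le D}(\tau_k^{-2}-\tau_l^{-2})^2\ \ge\ e^{-CD^3}.\tag{13}$$

## Appendix B. Obtaining the general bound

### B.1 Preliminaries

A complex rescaling of $x$ rescales $E$ and multiplies each $H_D$ by a nonzero constant. We may therefore assume that $V$ is monic and that $\psi$ decays in $S_0$ at $E_*$, where

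$$m=K+1,\qquad S_k=\Big\{\big|\arg x-\tfrac{k\pi}{m}\big|<\tfrac{\pi}{2m}\Big\},\qquad k\in\mathbb Z/2m\mathbb Z.$$

We use two published results.

*Subdominant solutions* (Sibuya, 1975, Chapter 2). For each $k$, Eq. (1) has a solution $y_k(x,E)$, entire in both variables, such that $y_k$ and $y_k'$ have modulus $\exp[-(-1)^k\operatorname{Re}x^m/m+O(|x|^{m-1})]$. This holds as $x\to\infty$ in closed subsectors of $|\arg x-k\pi/m|<3\pi/2m$, uniformly for bounded $E$.

*Subharmonic compactness* (Hörmander, 1983, Theorem 4.1.9). Consider subharmonic functions $w_j$ on a domain, locally uniformly bounded above. Either $w_j\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $w$. Along that subsequence, $\limsup_j\sup_X(w_j-f)\le\sup_X(w-f)$ for compact $X$ and continuous $f$.

The first result implies that $[y_k,y_{k+1}]$ never vanishes. Expanding solutions in this pair between the bisectors of $S_k$ and $S_{k+1}$ gives, for bounded $E$,

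$$\log(|y|+|y'|)\le\pm|\operatorname{Re}x^m|/m+C(1+|x|^{m-1}).\tag{14}$$

The plus sign holds everywhere for $y=\psi,\phi,y_k$. The minus sign holds for $y_k$ in $S_k$.

None of the entire functions $\Delta_k(E)=[\psi,y_k]$ vanishes identically. Indeed, $\Delta_0(E)=0$ implies $\int_0^\infty(|\psi'|^2+(V-E)|\psi|^2)=0$, so $\operatorname{Re}E\ge\min_{\mathbb R}\operatorname{Re}V$. The other sectors follow by rotation.

From now on, $N\to\infty$ along a sequence. We call energies $E=E(N)$ *admissible* if $E\to E_*$ and $|E-E_*|\ge e^{-o(N)}$. They satisfy $|\Delta_k(E)|\ge e^{-o(N)}$ for every $k$.

Our comparison function is Debye's exponent for Bessel functions of large order:

$$h(\xi)=\frac1m\Big(\operatorname{Re}\omega+\frac12\log\Big|\frac{\omega-1}{\omega+1}\Big|\Big),\qquad \omega=\sqrt{1+\xi^{2m}},\quad\operatorname{Re}\omega\ge0.$$

It is continuous for $\xi\ne0$, and harmonic away from $0$ and the cuts $\xi^{2m}\le-1$. We need the following properties.

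1. At infinity, $h=|\operatorname{Re}\xi^m|/m+O(1)$.
2. With $\gamma=(1-\log2)/m$, the function $h_0=h-\log|\xi|-\gamma$ is harmonic in $|\xi|<1$, and $h_0(0)=0$.
3. On a boundary ray of a sector, $h<0$ for $0<|\xi|<1$. There $0<\omega<1$ and $mh=\omega-\operatorname{artanh}\omega$.
4. On such a ray, $h=0$ for $|\xi|>1$, and $h>0$ just off it. There $\omega=i\beta\ne0$, and the derivative of $mh$ with respect to $\operatorname{Re}\omega$ is $\beta^2/(1+\beta^2)$. Also, $h$ is symmetric across the ray.

Fix $\varepsilon_0\in(0,1)$ such that $h<0$ for $0<|\xi|\le\varepsilon_0$. With $L=(2N)^{1/m}$, define

$$\Phi_y(\xi)=\xi^{-2N}(T_Ny)(L\xi),\qquad \mathcal N_N(E)=\max_{|\xi|=\varepsilon_0}|\Phi_\psi|\,e^{-2Nh},$$

$$\alpha_N=\mathcal N_N\,e^{2N\gamma}L^{-4N},\qquad \beta_N=\mathcal N_N\,e^{-2N\gamma}.$$

### B.2 The approximants at admissible energies

**Lemma 1.** *Let $E(N)$ be admissible and $(A_N,B_N)\ne(0,0)$. Then $\mathcal N_N>0$ for large $N$. The functions $\frac1{2N}\log|\Phi_y/\mathcal N_N|$ converge in $L^1_{\rm loc}$ to*

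- *$h$ on $\mathbb C\setminus\{0\}$, for $y=\psi$;*
- *$-h$ on $S_k$, for $y=y_k$;*
- *$-h$ on $0<|\xi|<\varepsilon_0$, for $y=\phi$.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence. Multiply $T_N$ by a constant so that $\max_{|x|=L}(|A_N|+|B_N|)=1$. Then $|A_N|+|B_N|\le2\max(1,|\xi|)^{2N+2d+2}$ at $x=L\xi$.

By Eq. (14) and compactness, we may assume that $\frac1{2N}\log|\Phi_y|$ converges on $\mathbb C\setminus\{0\}$ for $y=\psi,y_k,\phi$. Call the limits $\ell,\ell_k,\ell_\phi$. Each is subharmonic or identically $-\infty$. The limits $\ell_0$ and $\ell_1$ are not both $-\infty$, because on $|x|=L$ we can recover $A_N,B_N$ from $T_Ny_0,T_Ny_1$ with coefficients $e^{O(N)}$.

Each of $\psi,y_k,y_{k+1}$ is a combination of the other two with coefficients bounded by $e^{o(N)}$. Hence

$$\text{each of }\ell,\ \ell_k,\ \ell_{k+1}\text{ is at most the maximum of the other two.}\tag{15}$$

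This holds almost everywhere, and so everywhere by subharmonicity.

On $S_k$, define the subharmonic function

$$\mathcal D=\max(\ell-h,\ \ell_k+h).$$

These pieces join across the ray between $S_k$ and $S_{k+1}$. Near a point of the ray with $0<|\xi|<1$, the function $h$ is harmonic and negative, so Eq. (15) makes the two definitions agree. Near a point with $|\xi|>1$, let $\hat h=h$ on the side of $S_k$ and $\hat h=-h$ on the other side. This function is harmonic by reflection. Since $h\ge0$ there, Eq. (15) gives, on both sides,

$$\mathcal D=\max(\ell_k+\hat h,\ \ell_{k+1}-\hat h).$$

Thus $\mathcal D$ is subharmonic outside $2m+1$ points.

It is also bounded above. For $|\xi|\ge1$ this follows from Eq. (14) and property 1. For $|\xi|\le1$, the functions $\xi^{-2N}\Phi_\psi$ and $\xi^{2N}\Phi_{y_k}$ are entire, so $\ell\le\log|\xi|+C$ and $\ell_k\le-\log|\xi|+C$. The exceptional points are therefore removable, and Liouville's theorem makes $\mathcal D$ a constant $c_0$. This constant is finite because $\ell_0$ and $\ell_1$ are not both $-\infty$.

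By the maximum principle, for each $k$ at least one of the following holds:

$$(\mathrm a_k)\quad\ell=c_0+h\ \text{ on }S_k,\qquad\qquad(\mathrm b_k)\quad\ell_k=c_0-h\ \text{ on }S_k.$$

All the $(\mathrm a_k)$ are equivalent, since $\ell-h\le c_0$ is subharmonic on the connected complement of the origin and the cuts.

Also, $(\mathrm b_k)$ is equivalent to $(\mathrm a_{k+1})$. To see this, take a small disc $B$ centered on the common ray, with $|\xi|>1$. The function $\ell_k+\hat h\le c_0$ is subharmonic on $S_k\cup B$. On $B\cap S_{k+1}$ we have $\ell_{k+1}\le c_0-h<c_0+h$. There, by Eq. (15), $\ell=c_0+h$ holds exactly when $\ell_k=c_0+h$, that is, when $\ell_k+\hat h=c_0$. The maximum principle gives the equivalence. Consequently every $(\mathrm a_k)$ and every $(\mathrm b_k)$ holds.

As in Eq. (15), $\ell_\phi\le\max(\ell,\ell_k)$ and $\ell_k\le\max(\ell,\ell_\phi)$. Hence $\ell_\phi=c_0-h$ at points of $S_k$ where $h<0$.

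Finally, $\frac1{2N}\log\mathcal N_N\to c_0$. The upper bound comes from the compactness theorem. The lower bound comes from $L^1$ convergence and the maximum principle for $\log|\Phi_\psi|-2Nh$ on $|\xi|\le\varepsilon_0$. ∎

### B.3 Using the residual

**Lemma 2.** *There is no admissible sequence $E(N)$ such that, for some $\delta>0$ and all large $N$ in the sequence,*

$$0<|H_{n+1}(E)|\le e^{-\delta N}\alpha_n(E)\qquad(n=N,\dots,N+J).\tag{16}$$

*Proof.* Suppose there is. Since $W_n(0)=H_{n+1}=Q_{n+1}(0)$, Lemma 1 applies to each of $n=N,\dots,N+J+1$. Put

$$\hat W_n=W_n/\alpha_n,\qquad \hat U_n=U_n/\beta_n,\qquad \hat\Theta_n=\Theta_n/(\alpha_n\beta_n).$$

With $L=(2n)^{1/m}$, Lemma 1 and Eq. (10) give

$$\tfrac1{2n}\log|\hat W_n(L\xi)|\to h_0,\qquad\tfrac1{2n}\log|\hat U_n(L\xi)|\to-h_0\tag{17}$$

in $L^1_{\rm loc}(|\xi|<\varepsilon_0)$. The origin is included by the maximum principle and compactness.

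Because $h_0(0)=0$, Cauchy's estimate on arbitrarily small fixed circles in $\xi$ bounds each fixed Taylor coefficient of $\hat W_n(x)$ and $\hat U_n(x)$ by $e^{o(N)}$. By Eq. (11), the same holds for $\hat\Theta_n$. Pass to a diagonal subsequence on which $\frac1N\log|\text{coefficient}|$ has a limit in $[-\infty,0]$ for every coefficient. Define $\operatorname{ord}$ as the first power of $x$ for which this limit is $0$, or $\infty$ if there is none. All earlier coefficients are exponentially small, so orders add under multiplication.

We claim that $\operatorname{ord}\hat\Theta_n\le2J$. Otherwise, since $\deg\Theta_n\le2J$, there is $\epsilon>0$ with $|\hat\Theta_n(L\xi)|\le e^{-9\epsilon n}$ on $|\xi|\le1$. We show that so small a residual forces too small an error.

Choose $t<\varepsilon_0/4$ with $|h_0|\le\epsilon$ on $|\xi|\le3t$. The limit in Eq. (17) is harmonic, so $\hat U_n(L\xi)$ has only $M=o(n)$ zeros $\xi_j$ in this disc. Write

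$$\hat U_n(L\xi)=G(\xi)\prod_{j=1}^M(\xi-\xi_j).$$

The harmonic functions $\frac1{2n}\log|G|$ tend to $-h_0$ in $L^1$, and hence uniformly on $|\xi|\le2t$.

On the ray $\arg\xi=\theta$ we have $|\xi-\xi_j|\ge|\xi|\,|\sin(\theta-\arg\xi_j)|$, with any choice of argument if $\xi_j=0$. The mean of $-\log|\sin|$ is $\log2$. By Markov's inequality, on at least half of the rays,

$$|\hat U_n(L\xi)|\ge e^{-2\epsilon n-o(n)}(|\xi|/4)^M\qquad(|\xi|\le2t).$$

Integrate Eq. (11) from the origin along these rays. This is allowed because $\mu>2M$ for large $n$. For $t\le|\xi|\le2t$ we obtain $|\hat W_n/\hat U_n|\le e^{-5\epsilon n+o(n)}$. Thus $|\hat W_n(L\xi)|\le e^{-3\epsilon n+o(n)}$ on a set whose area is bounded below. This contradicts Eq. (17), since $h_0\ge-\epsilon$, and proves the claim.

Equation (11) now gives $\operatorname{ord}\hat W_n+\operatorname{ord}\hat U_n\le2J$. Therefore

$$o_n:=\operatorname{ord}\hat W_n-\operatorname{ord}\hat U_n\in[-2J,2J].$$

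Divide Eq. (12) by $\alpha_n\beta_{n+1}$:

$$\hat W_n\hat U_{n+1}-\vartheta_nx^4\,\hat W_{n+1}\hat U_n=\hat W_n(0)\hat U_{n+1}(0),\qquad\vartheta_n=\frac{\alpha_{n+1}\beta_n}{\alpha_n\beta_{n+1}}.$$

Since $\alpha_n/\beta_n=e^{4n\gamma}(2n)^{-4n/m}$, we have $\log\vartheta_n=O(\log N)$. By Eq. (16), the right side is exponentially small for $N\le n\le N+J$. The two terms on the left then have the same order, which means $o_{n+1}=o_n-4$. After $J+1$ steps, $o_n$ has dropped by $4J+4$ within an interval of length $4J$. This is impossible. ∎

### B.4 The approximants at the eigenvalue

**Lemma 3.** *There is $\delta>0$ such that, if $\rho_N\to0$ and $\rho_N\ge e^{-o(N)}$, then for large $N$*

$$|H_{N+1}(E_*)|\le e^{-\delta N}\max_{|E-E_*|=\rho_N}\alpha_N(E).$$

*Proof.* Let $\mathcal M$ be the maximum of $\mathcal N_N$ on this circle. It is positive because $H_{N+1}\not\equiv0$. Every choice of points on these circles is admissible. Lemma 1 and the compactness theorem therefore give, uniformly on the circle,

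$$|\Phi_\psi|\le\mathcal M e^{2Nh+o(N)},\qquad|\Phi_{y_0}|\le\mathcal M e^{-2Nh+o(N)}.$$

The first bound is locally uniform in $\mathbb C\setminus\{0\}$, and the second in $S_0$. Both are trivial where $A_N=B_N=0$. The functions are entire in $E$, so both bounds also hold at $E_*$.

At $E_*$, $\psi$ is a fixed multiple of $y_0$, so $\Phi_\psi$ satisfies both bounds. Consider

$$\lambda_N=\tfrac1{2N}\log|\Phi_\psi/\mathcal M|-h,$$

which is subharmonic on the domain $\{|\xi|<1\}\cup S_0$. It is at most $o(1)$ locally uniformly. On a fixed closed disc in $S_0$ where $h\ge1$, it is at most $-2+o(1)$. The two-constants theorem gives $\delta>0$ with $\lambda_N\le-\delta/2$ on $|\xi|\le\varepsilon_0$ for large $N$. Hence $\mathcal N_N(E_*)\le e^{-\delta N}\mathcal M$.

Finally, apply the maximum principle to $\log|W_N(L\xi)|-2Nh_0$ on $|\xi|\le\varepsilon_0$. Once $L\varepsilon_0\ge1$, it gives $|H_{N+1}(E)|\le\alpha_N(E)$ for every $E$. The lemma follows. ∎

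### B.5 Proof of Theorem 1

Suppose the theorem fails. Then there are a sequence $N\to\infty$ and radii $R_N=e^{-o(N)}$ such that $H_{N+1},\dots,H_{N+J+1}$ have no roots in $|E-E_*|\le R_N$. We may assume $R_N\to0$.

These polynomials have degree $O(N^2)$. Factoring them and using Eq. (13), we find for $N\le n\le N+J$ and large $N$

$$|H_{n+1}(E_*)|\ge e^{-CN^3},\qquad |H_{n+1}(E)|\le2|H_{n+1}(E_*)|\quad\text{if }|E-E_*|\le R_Ne^{-\sqrt N}.\tag{18}$$

Put $\rho_N=R_Ne^{-2\sqrt N}$. For $0\le t\le\sqrt N$, define

$$G_n(E)=\log\frac{\alpha_n(E)}{|H_{n+1}(E_*)|},\qquad M_n(t)=\max_{|E-E_*|=\rho_Ne^t}G_n(E).$$

Each $G_n$ is subharmonic, so $M_n$ is nondecreasing. Lemma 3 gives $M_n(0)\ge\delta N$. Cauchy's estimate $|f_j|\le C^{j+1}$ gives $\alpha_n\le e^{CN^2}$, so $M_n(t)\le CN^3$.

Let $\epsilon=1/(7J+7)$. The inequality $M_n(t+1)>(1+\epsilon)M_n(t)$ can hold for only $O(\log N)$ integers $t$. Choose an integer $0\le t\le\sqrt N-1$ at which it fails for all $J+1$ values of $n$.

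Let $\Gamma$ be the circle of radius $\rho_Ne^{t+1}$ around $E_*$. Inside it, $M_n(t+1)-G_n$ is nonnegative and superharmonic. At some point of relative radius $1/e$, it is at most $\epsilon M_n(t+1)$. The Poisson kernel of that point exceeds $1/3$, so the mean of this function on $\Gamma$ is at most $3\epsilon M_n(t+1)$. Therefore

$$G_n\ge\tfrac12M_n(t+1)\ge\tfrac12\delta N$$

outside a fraction $6\epsilon$ of $\Gamma$.

Since $6\epsilon(J+1)<1$, some point $E(N)\in\Gamma$ satisfies this for every $n$. These points are admissible. By Eq. (18),

$$0<|H_{n+1}(E)|\le2e^{-\delta N/2}\alpha_n(E)\qquad(n=N,\dots,N+J),$$

which contradicts Lemma 2. ∎

## Appendix C. Obtaining the exact rate

Equation (8) is a form of the alternative discrete Painlevé I equation. The use of positivity to select a solution of such a recurrence goes back to Lew and Quarles (1983); see also Clarkson, Loureiro and Van Assche (2016).

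**The intervals.** Set $\pi_n=(-1)^{n-1}\partial_Ep_n$ and $\kappa_n=(-1)^{n-1}\partial_Eq_n$. Then $\pi_1=1/b_0$, $\kappa_0=0$, and

$$\kappa_n=\kappa_{n-1}+2p_n\pi_n,\qquad\pi_{n+1}=\pi_n+\frac{b_n}{q_n^2}\kappa_n.\tag{19}$$

These quantities are positive as long as $p_1,\dots,p_n$ are positive.

We have $I_1=(E_1,E_0)$, with $E_1=b_0\sqrt a$ and $E_0=\infty$. Suppose that $I_n$ has endpoints $E_n$ and $E_{n-1}$. Suppose also that $q_n\to0$ with $p_n$ bounded at $E_n$, while $p_n,q_n\to+\infty$ at $E_{n-1}$.

Then $p_{n+1}$ runs strictly monotonically from $+\infty$ at $E_n$ to $-\infty$ at $E_{n-1}$. On the part where $p_{n+1}>0$, the function $q_{n+1}$ runs strictly monotonically from $+\infty$ to a negative value. It has one zero $E_{n+1}$ there, and $I_{n+1}$ is the interval between $E_n$ and $E_{n+1}$. This completes the induction and shows that the endpoints are nested as in Eq. (9).

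**The endpoints are roots.** Write $g=p_1+zw_1$. Equation (2) becomes the case $n=1$ of

$$2zw_n'+(b_n-2p_nz)w_n+z(q_{n-1}-z)w_n^2=q_n-z.\tag{20}$$

In particular, $w_n(0)=q_n/b_n$. If $q_n\ne0$, substitute $w_n=1/(t_n+zw_{n+1})$, where $t_n=b_n/q_n=p_n+p_{n+1}$. Since $q_{n+1}=p_{n+1}^2-p_n^2+q_{n-1}$, the result is Eq. (20) with index $n+1$.

At $E=E_n$ we have $w_n(0)=0$. Write $n=2N+d+1$ with $d\in\{0,1\}$. Replacing $w_n$ by zero gives

$$\frac PQ=p_1+\cfrac{z}{t_1+\cfrac{z}{t_2+\dots+\cfrac{z}{t_{n-1}}}},\qquad g-\frac PQ=O(z^{n+1}).$$

Here $Q$ has degree $N$ and positive coefficients, while $P$ has degree at most $N+d$ and nonnegative coefficients. The coefficients of $z^{N+d+1},\dots,z^{2N+d+1}$ in $Qg$ vanish. This gives a nonzero null vector of the Hankel matrix, so $H_{N+1}^d(E_n)=0$.

**The endpoints are bounds.** Let $v=xP(x^2)/Q(x^2)$. By Eq. (4), $Q^2r$ is a polynomial in $z=x^2$ of degree at most $n+1$, and it is divisible by $z^{n+1}$. Hence $r=\theta x^{2n+2}/Q^2$ for a constant $\theta$.

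If $d=0$, then $v=O(x)$ at infinity, so $\theta>0$. If $d=1$, then $v\sim Cx^3$ with $C>0$, so $\theta<0$.

The function $\tilde\psi=x^s\exp(-\int_0^xv)$ satisfies $-\tilde\psi''+V\tilde\psi=(E_n+r)\tilde\psi$. Let $\psi_*$ be the eigenfunction at $E_*$, which is positive on $(0,\infty)$. Integration by parts gives

$$(E_*-E_n)\int_0^\infty\psi_*\tilde\psi=\int_0^\infty r\,\psi_*\tilde\psi.$$

Thus $E_*-E_n$ has the sign of the residual, and $E_*$ belongs to every $I_n$.

**The rate.** Put $x_j=p_j/b_j^{1/3}$, and let $E\in I_n$. For $j\le n-1$, Eq. (8) gives $p_j^2\le a+2b_j/p_j$. For $j\le n-2$, we also use $p_j^2\ge b_j/(p_j+p_{j+1})$. Together these show that $x_j$ lies between two fixed positive constants for $j\le n-2$.

For every $\epsilon>0$ there is $k$ such that

$$|x_j-1|\le\epsilon\qquad(k\le j\le n-k,\ E\in I_n).\tag{21}$$

Otherwise, a limit of shifted sequences would give a two-sided sequence, bounded above and away from zero and not identically $1$, with

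$$x_j^2=\frac1{x_j+x_{j+1}}+\frac1{x_{j-1}+x_j}.$$

Its supremum $\bar x$ and infimum $\underline x$ satisfy $\bar x^2\le2/(\bar x+\underline x)\le\underline x^2$. This forces $\bar x=\underline x=1$, a contradiction.

By Eq. (19), each step multiplies the vector $(\kappa_{j-1}/b_{j-1}^{1/3},\,\pi_j)^{T}$ by a matrix. As $j\to\infty$ and $x_j,x_{j+1}\to1$, this matrix tends to

$$\begin{pmatrix}1&2\\4&9\end{pmatrix},\qquad\text{whose largest eigenvalue is }\Lambda=5+2\sqrt6.$$

Given $\epsilon'\in(0,1)$, choose $\epsilon$ small and $k$ large, so that the entries are within factors $1\pm\epsilon'$ of these limits whenever $j\ge k$ and $|x_j-1|,|x_{j+1}-1|\le\epsilon$. The vector at $j=k$ has entries bounded above and away from zero on the compact set $\overline{I_{k+2}}\subset I_k$.

Comparison with the positive eigenvector gives $\pi_{n-k}\ge c[(1-\epsilon')\Lambda]^n$ on $I_n$. Since $0<p_{n-k}\le Cn^{1/3}$ there,

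$$|E_n-E_*|\le|I_n|\le Cn^{1/3}[(1-\epsilon')\Lambda]^{-n}.$$

For the opposite inequality, Eq. (21) lets us enlarge $k$ so that $|x_j(E_*)-1|\le\epsilon/2$ for all $j\ge k$. Move $E$ from $E_*$ towards $E_n$, where $p_{n+1}\to\infty$. There is a first point at which $|x_j-1|=\epsilon$ for some $k\le j\le n+1$. Up to that point, $\pi_j\le C[(1+\epsilon')\Lambda]^n$, while $p_j$ has changed by at least $\epsilon/2$. Therefore

$$|E_n-E_*|\ge c[(1+\epsilon')\Lambda]^{-n}.$$

Taking $n$th roots and letting $\epsilon'\to0$ proves Eq. (9). ∎
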